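# Discarded covariates and the efficiency of weighted GEEs with informative cluster size: an exact bound for Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized weighted generalized estimating equations (GEEs) guard against informative cluster size, and their benchmark is an oracle that fits only the active covariates. We show that the discarded covariates can be used to beat this oracle, and we determine by how much. We consider $n$ clusters with finitely many possible sizes, a fixed number of active covariates, and $p\gtrsim n$ inactive Gaussian covariates with identity covariance whose mean varies weakly with the size. We find the exact local minimax variance of estimators that must allow for informative sizes. The bound is evaluated at laws under which size is noninformative and the response is conditionally independent of the inactive covariates. A refitted estimator approaches it arbitrarily closely.

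The bound changes continuously when squared distances between the means are of order $(p/n)^{1/2}$. It can also jump at squared distance $4\log n$: groups of sizes separated by more than this need no weighting against each other, even when no rule for telling them apart can be learned. In a linear model with independent centered active covariates, the effective cluster size rises from the harmonic mean to the arithmetic mean. The jump can be located from the data when $p\ll n^2\log^2n$. When $p\gg n^2\log^2n$, intervals that remain valid without separation cannot exploit it.

## 1 Introduction

Clustered and longitudinal studies often record more covariates than subjects. GEEs (Liang and Zeger, 1986) and their penalized versions (Wang, Zhou and Qu, 2012) are standard tools for such data. They can be biased when the number of observations on a subject is related to the response, as when teeth are lost to the disease under study or patients are sampled only while in hospital. This is informative cluster size (ICS; Hoffman, Sen and Weinberg, 2001).

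The usual remedy weights each observation by the inverse of its cluster size (Williamson, Datta and Satten, 2003), at some cost in efficiency. Ma, Wang and Jiang (2025) carry this remedy to high dimensions. Their penalized weighted GEE (PWGEE) also attaches random signs to the off-diagonal entries of the inverse working correlation matrix. They show that it is asymptotically equivalent to the oracle that fits the true submodel.

In this article, we ask whether that oracle is the right benchmark. Their marginal model conditions on all covariates, including those with zero coefficients. Any part of the cluster size that these covariates reveal cannot be informative, so weighting for it is wasteful. With many covariates, however, what they reveal and what can be learned from the sample are different things. We find that both enter the efficiency bound.

Several related results are available. In survey sampling, Magee (1998) and Pfeffermann and Sverchkov (1999) observed that weights may be multiplied by a function of the covariates. Kim and Skinner (2013) optimized this function, and Morikawa, Terada and Kim (2022) derived the semiparametric efficiency bound. That work is closest to ours, and the idea of stabilizing the weights belongs to it. It concerns a fixed law and reaches the bound through a correct or consistently estimated weight model.

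Robins and Ritov (1997) showed that such bounds need not be attainable with high-dimensional covariates, and D'Amour et al. (2021) showed that many covariates tend to destroy overlap between groups. Our leave-out scores follow jackknife instrumental variables (Angrist, Imbens and Krueger, 1999), and the scale $(p/n)^{1/2}$ is familiar from many weak instruments (Chao and Swanson, 2005). Covariates can also improve efficiency through the conditional variance (Chamberlain, 1987; Zhou and Zhang, 2026), but that mechanism is absent at our reference laws.

Our contributions, for the Gaussian design of Section 3, are as follows. First, we give a refitted estimator that is root-$n$ consistent under ICS and can improve on the oracle by an arbitrarily large factor (Theorem 1 and Example 1). Second, we obtain the exact local minimax variance over all estimators, including the threshold $4\log n$, without requiring that the weight model be estimable (Theorem 2). Third, we determine when the data can show that the threshold has been crossed (Theorem 3). We know of no earlier efficiency bound for ICS in this regime.

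Section 2 describes the method, Section 3 states the results, Section 4 evaluates the bound, and Section 5 discusses its limits. Proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order, and $\varphi_B$ for the $N(0,B)$ density. The set $\mathcal K$ of possible sizes has $K$ elements, and $e_m$, $m\in\mathcal K$, are the coordinate vectors of $\mathbb R^K$.

## 2 Methodology

### 2.1 Problem Formulation

We observe $n$ independent and identically distributed clusters. A cluster has size $M\in\mathcal K$, and its $j$th member has response $Y_j$ and covariates $X_j=(x_j,Z_j)$. Here $x_j\in\mathbb R^s$ is active and $Z_j\in\mathbb R^p$ is inactive. Let $J$ be uniform on $\{1,\dots,M\}$. As is usual under ICS, the marginal model refers to a typical member of a typical cluster:
$$E(Y_J\mid x_J,Z_J)=\mu(x_J^T\beta).\tag{1}$$
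With $\epsilon_j=Y_j-\mu(x_j^T\beta)$, this says that $E\{M^{-1}\sum_j h(X_j)\epsilon_j\}=0$ for every bounded $h$. The mean of $Y_j$ may still depend on $M$ and on the covariates of other members.

**Proposition 1.** *Suppose that (1) holds and $|E(\epsilon_j\mid M,X_1,\dots,X_M)|\le c_1$. Let $\omega$ be a function of $M$, let $\hat\omega$ be a function of one member's covariates, and let $|h|\le1$. Then*
$$\Big|E\Big\{M^{-1}\sum_jh(X_j,\omega)\epsilon_j\Big\}\Big|\le2c_1P\{\hat\omega(X_J)\ne\omega\}.$$

A feature of the size may therefore enter the equation freely if some rule recovers it with error $o(n^{-1/2})$. The analyst does not need to know the rule.

### 2.2 Stabilized Weighted Generalized Estimating Equations

Let $N_m$ be the number of observations in clusters of size $m$, and let $S_m$ be the sum of their inactive covariates. Let $S$ be the $p\times K$ matrix with columns $S_m$, and let $S_{-i}$ be the same matrix computed without cluster $i$. Define the score
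$$U_{ij}=(np)^{-1/2}S_{-i}^TZ_{ij}\in\mathbb R^K.$$
Partition $\mathcal K$ into blocks, and let $\omega_i$ be the block containing $M_i$. For a dictionary $h(x,u,\omega)\in\mathbb R^q$, put
$$\psi_i(\beta)=\frac1{M_i}\sum_jh(x_{ij},U_{ij},\omega_i)\{Y_{ij}-\mu(x_{ij}^T\beta)\},\qquad Q_n(\beta)=\frac1n\sum_i\psi_i(\beta).\tag{2}$$
We require $h$ to be bounded, to be Lipschitz in $u$ uniformly in its other arguments, and to have $x$ as its first $s$ components. Its components must be linearly independent under the limit law defined in Section 3.

### 2.3 Refitting after Penalization

Let $\mathcal B$ be a compact ball containing $\beta$. The last step below is the generalized method of moments of Hansen (1982).

**Algorithm 1.**

1. Split the covariates into active and inactive ones, for example by the PWGEE.
2. Let $\tilde\beta$ minimize over $\mathcal B$ the convex function with gradient $-n^{-1}\sum_iM_i^{-1}\sum_jx_{ij}\{Y_{ij}-\mu(x_{ij}^T\beta)\}$.
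3. Join the sizes $m$ and $m'$ if $|S_m/N_m-S_{m'}/N_{m'}|^2-p/N_m-p/N_{m'}<4\log n$. Take the connected components as blocks.
4. With $\hat F=-\partial Q_n(\tilde\beta)/\partial\beta^T$ and $\hat\Omega=n^{-1}\sum_i\psi_i(\tilde\beta)\psi_i(\tilde\beta)^T$, output
$$\hat\beta=\tilde\beta+(\hat F^T\hat\Omega^{-1}\hat F)^{-1}\hat F^T\hat\Omega^{-1}Q_n(\tilde\beta).$$

The theorems treat the active set as known, as the oracle does. Their upper bounds carry over along any sequence of laws for which step 1 is correct with probability tending to one. Their lower bounds only become stronger for being proved with the active set known.

## 3 Asymptotic Results

Write $x=(x_1,\dots,x_M)$, and similarly $Y$ and $Z$. We use the following conditions.

**(A1)** The law of $(M,x)$ is fixed, with $\pi_m=P(M=m)>0$ for $m\in\mathcal K$. The $x_j$ are bounded and $E(x_Jx_J^T)$ is positive definite. The laws of $x_j$ given $M=m$, for $j\le m$ and $m\in\mathcal K$, are mutually absolutely continuous. The function $\mu$ is twice continuously differentiable with $\mu'>0$.

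**(A2)** Given $(M,x)$, the $Z_j$ are independent $N(\theta_M,I_p)$. The $p\times K$ matrix $\Theta=(\theta_m)$ is unknown and *admissible*, meaning that $\|\Theta^T\Theta-G_n\|\le n^{-1/3}$ for a given sequence $G_n\succeq0$.

**(A3)** The limits
$$(n/p)^{1/2}\to\delta,\qquad(n/p)^{1/2}G_n\to\Gamma,\qquad G_n/\log n\to A$$
exist and are finite. No $d_{mm'}=(e_m-e_{m'})^TA(e_m-e_{m'})$ equals 4.

**(A4)** The class $\mathcal P_n$ consists of all laws that satisfy (A1), (A2) and (1) for some $\beta\in\mathcal B$, with $E(Y_j^4\mid M,x,Z)\le c_0$ and $\mathrm{Cov}(Y\mid M,x,Z)\succeq c_0^{-1}I$. A reference kernel $P_0(dy\mid M,x)$ satisfies these two bounds with $c_0/2$ in place of $c_0$. It has means $\mu(x_j^T\beta_0)$, with $\beta_0$ interior to $\mathcal B$, and covariance $\Sigma=\Sigma(M,x)$.

Let $\mathcal P_n(\eta)$ consist of the laws in $\mathcal P_n$ with $|\beta-\beta_0|\le\eta$ and $E\|P(\cdot\mid M,x,Z)-P_0(\cdot\mid M,x)\|_{TV}\le\eta$.

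**Discussion of the conditions.** Condition (A3) allows $p$ to be proportional to $n$ or to grow arbitrarily fast. The number $d_{mm'}$ is the limit of $|\theta_m-\theta_{m'}|^2/\log n$. Within-cluster correlation of the responses is unrestricted apart from the two bounds in (A4). Size is noninformative at $P_0$ but may be informative in $\mathcal P_n(\eta)$. The local minimax risk thus measures the cost of protection against ICS.

Join $m$ and $m'$ when $d_{mm'}<4$. From now on the *blocks* are the connected components of this graph, and $\omega$ is the block containing $M$. Put $D=\mathrm{diag}(m\pi_m)$. In the *limit law*, $(M,x)$ is as in (A1) and, given $(M,x)$,
$$U_1,\dots,U_M\ \text{ are independent }\ N(D\Gamma e_M,\ D+\delta D\Gamma D).$$
Let $\dot\mu$ be the $M\times s$ matrix with rows $\mu'(x_j^T\beta_0)x_j^T$. Let $\mathcal H$ be the space of square-integrable vectors of the form $g=(g_0(x_j,U_j,\omega))_{j\le M}$. Define the information matrix $\mathcal I$ by
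$$b^T\mathcal Ib=\sup_{g\in\mathcal H}E\{2M^{-1}g^T\dot\mu b-M^{-2}g^T\Sigma g\},\qquad b\in\mathbb R^s.\tag{3}$$
Define $\mathcal I_h$ in the same way, with $g$ restricted to the span of the components of $h$.

**Theorem 1 (Consistency and asymptotic normality).** *Assume (A1)–(A4), and compute $\hat\beta$ with the blocks just defined.*

1. *The error $\sqrt n(\hat\beta-\beta)$ is bounded in probability, uniformly over $\mathcal P_n$.*
2. *Along any sequence of laws in $\mathcal P_n(\eta_n)$ with $\eta_n\to0$, we have $\sqrt n(\hat\beta-\beta)\to N(0,\mathcal I_h^{-1})$ in distribution and $\hat F^T\hat\Omega^{-1}\hat F\to\mathcal I_h$ in probability.*
3. *We have $\mathcal I_h\preceq\mathcal I$, and $h$ can be chosen to make $\mathcal I_h$ arbitrarily close to $\mathcal I$.*

No estimator does better. For a fixed $a\in\mathbb R^s\setminus\{0\}$, let
$$\mathcal R_n(\eta,\tau)=\inf_{\hat\vartheta}\sup_{\mathcal P_n(\eta)}E\min\{\tau,\ n(\hat\vartheta-a^T\beta)^2\}.$$
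The infimum is over all estimators. They may be randomized and may use $G_n$, $P_0$ and the law of $(M,x)$.

**Theorem 2 (Exact local minimax variance).** *Under (A1)–(A4),*
$$\lim_{\tau\to\infty}\lim_{\eta\downarrow0}\liminf_n\mathcal R_n(\eta,\tau)=\lim_{\tau\to\infty}\lim_{\eta\downarrow0}\limsup_n\mathcal R_n(\eta,\tau)=a^T\mathcal I^{-1}a.$$

The inactive covariates thus contribute exactly two things: the noisy score $U_j$ and the block label $\omega$. The next theorem concerns finding the blocks. Let $\mathcal P^0_n(\eta)$ and $\mathcal I_0$ be the neighborhood and the information for $G_n=0$.

**Theorem 3 (Adaptation).** *Assume (A1)–(A4).*

1. *If $p/(n\log n)^2\to0$, step 3 of Algorithm 1 returns the true blocks with probability tending to one, uniformly over $\mathcal P_n$. Theorem 1 then holds without knowledge of $G_n$.*
2. *Suppose that $p/(n\log n)^2\to\infty$. Let the interval $\hat\vartheta\pm n^{-1/2}\hat z$ cover $a^T\beta$ with probability at least $1-\alpha_0-o(1)$, uniformly over $\mathcal P_n^0(\eta)$. Suppose that, when the responses follow $P_0$, $P(\hat z\le z)\to1$ uniformly over the $\Theta$ admissible for $G_n$. Then*
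$$z\ge\Phi^{-1}(1-\alpha_0/2)\,(a^T\mathcal I_0^{-1}a)^{1/2}.$$

**Remark 1.** Suppose that $n\log^2n\ll p\ll n^2\log^2n$ and all $d_{mm'}>4$ for $m\ne m'$. Then the data show that no weighting by size is needed, and Algorithm 1 uses this. Yet under the prior on $\Theta$ used in the Appendix, no rule trained on the sizes and covariates can extract information about size from a new member's $Z_j$. This is verified at the end of the Appendix.

## 4 Examples

**Example 1.** Let $\mu$ be the identity. Let the $x_j$ be independent of each other and of $M$, with a common centered law of covariance $\Sigma_x$. Let $\Sigma$ depend only on $M$ and have constant diagonal $\sigma^2$.

The maximizer $g^*$ in (3) is characterized by
$$E(M^{-2}g^T\Sigma g^*)=E(M^{-1}g^T\dot\mu b)\quad\text{for all }g\in\mathcal H.\tag{4}$$
Put $v(U_J,\omega)=E(M^{-1}\mid U_J,\omega)$ and $g_j^*=x_j^Tb/\{\sigma^2v(U_j,\omega)\}$. The off-diagonal terms in (4) vanish because $x_j$ is centered, and the diagonal terms give equality. Hence
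$$\mathcal I=m_*\Sigma_x/\sigma^2,\qquad m_*=E\Big\{\frac1{E(M^{-1}\mid U_J,\omega)}\Big\}.$$

By Jensen's inequality, the effective cluster size $m_*$ lies between $1/E(M^{-1})$ and $E(M)$. It exceeds the former whenever $v$ is not constant. If $\Gamma=0$, one takes *the harmonic mean of the sizes within each block and then the arithmetic mean across blocks*, weighting by probability in both.

The oracle of Ma, Wang and Jiang with working independence has effective size $1/E(M^{-1})$. With their exchangeable weights and $M\ge2$, the random signs add the variance term $1/\{M(M-1)\}$, so the effective size is $1/E\{(M-1)^{-1}\}$. Their simulations use sizes $2,4,15$ with probabilities $9/16,3/8,1/16$. For that law and $\Gamma=0$, the formulas give:

| Estimator or bound | Effective cluster size |
|---|---|
| Oracle, exchangeable | 1.45 |
| Oracle, independence | 2.64 |
| Bound, one block | 2.64 |
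| Bound, blocks $\{2\},\{4,15\}$ | 3.08 |
| Bound, blocks $\{2,4\},\{15\}$ | 3.28 |
| Bound, three blocks | 3.56 |

For equally likely sizes $1$ and $m$ in different blocks, $m_*=(m+1)/2$, whereas the independence oracle has effective size below 2. The gain is therefore unbounded as $m$ varies.

**Example 2.** Let $\mu$ be any link satisfying (A1), let $x_1=\dots=x_M$, and let $\Sigma$ be exchangeable. If every block is a singleton, then $g^*=M\Sigma^{-1}\dot\mu b$ lies in $\mathcal H$ and solves (4). Thus $\mathcal I=E(\dot\mu^T\Sigma^{-1}\dot\mu)$. This is the information of the ordinary GEE with the true covariance, so protection against ICS costs nothing.

## 5 Discussions

Under ICS, a covariate can be irrelevant to the mean and still improve estimation, so matching the oracle does not establish efficiency. The gain relies on (1) holding conditionally on all covariates. If $\beta$ is only a best approximation, equation (2) need not be unbiased.

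We have not determined the exact constant at laws with a fixed amount of ICS, where Theorem 1 gives only the rate. We also leave open the critical case $d_{mm'}=4$, means larger than (A3) allows, unknown covariance of the inactive covariates, growing $s$, and unbounded sizes.

## Appendix

The constants $C,c>0$ do not depend on $n$ or on the law in $\mathcal P_n$, and may change from line to line. Let $\mathcal D$ denote all sizes and covariates, and put $G=G_n$ and $N=\mathrm{diag}(N_m)$. By (A3),
$$p\ge cn,\qquad\|G\|\le C\log n,\qquad n\|G\|\le Cp.$$
Let $Z_i$ be the $M_i\times p$ matrix of cluster $i$, and let $\mathbf Z$ stack these matrices. Gaussian tail bounds and the usual bound on the norm of a Gaussian matrix give
$$\max_i\|Z_iZ_i^T/p-I\|\le n^{-1/3},\qquad\|\mathbf Z\|^2\le Cp\tag{5}$$
with probability tending to one, uniformly over admissible $\Theta$.

### A.1 Two lemmas

A prime denotes a quantity recomputed after cluster 2 is replaced by an independent copy. Since $E(Z_{1j}^TZ_{2l})^4\le Cp^2$,
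$$E|U_{1j}-U_{1j}'|^4\le Cn^{-2}.\tag{6}$$
The first lemma is a standard stability inequality.

**Lemma 1.** *Let $\zeta_i$ be the same square-integrable function of cluster $i$ and of the unordered remaining clusters. If $E(\zeta_i\mid\text{other clusters})=0$, then*
$$E\Big(\sum_i\zeta_i\Big)^2\le nE\zeta_1^2+n^2E(\zeta_1-\zeta_1')^2.$$

*Proof.* Let $\zeta_2''$ be $\zeta_2$ with cluster 1 replaced by an independent copy. Integrating over cluster 1 or cluster 2 shows that $\zeta_1'\zeta_2$, $\zeta_1\zeta_2''$ and $\zeta_1'\zeta_2''$ have mean zero. Hence $E\zeta_1\zeta_2=E(\zeta_1-\zeta_1')(\zeta_2-\zeta_2'')$, and the Cauchy–Schwarz inequality applies. ∎

**Lemma 2.** *Let $f(m,x,u)$ be locally Lipschitz in $u=(u_1,\dots,u_m)$, uniformly in $x$, with $|f|\le Ce^{C|u|}$. Then $n^{-1}\sum_if(M_i,x_i,U_i)$ converges in probability to $Ef(M,x,U)$ under the limit law, uniformly over admissible $\Theta$.*

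*Proof.* Given the sizes, $S=\Theta N+WN^{1/2}$ with $W$ a standard Gaussian matrix. Since $N/n\to D$,
$$S^T\Theta/\sqrt{np}\to D\Gamma,\qquad S^TS/(np)\to D+\delta D\Gamma D\tag{7}$$
in probability. By (5), $\max_i\|S-S_{-i}\|=O_P(\sqrt p)$, so (7) holds for all $S_{-i}$ simultaneously.

Given the other clusters and $(M_i,x_i)$, the $U_{ij}$ are independent Gaussian vectors with mean $S_{-i}^T\theta_{M_i}/\sqrt{np}$ and covariance $S_{-i}^TS_{-i}/(np)$. For bounded Lipschitz $f$, the conditional mean of $f(M_i,x_i,U_i)$ given the other clusters therefore converges in $L^1$ to the stated limit. By Lemma 1 and (6), the average of the conditionally centered terms has second moment $O(1/n)$.

On the event that the matrices in (7), formed from $S_{-i}$, are within 1 of their limits, $U_i$ has bounded exponential moments of every order. Truncation then gives the general case. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

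For Proposition 1, replacing $\omega$ by $\hat\omega(X_j)$ makes the expectation zero by (1). The replacement changes it by at most $2c_1P\{\hat\omega(X_J)\ne\omega\}$. ∎

For Theorem 1, the criterion in step 2 is strongly convex on $\mathcal B$ with probability tending to one. Its gradient at $\beta$ has mean zero and second moment $O(1/n)$. Thus $\tilde\beta-\beta=O_P(n^{-1/2})$, uniformly over $\mathcal P_n$.

Let $\hat\omega(z)$ be the block of the mean $\theta_m$ nearest to $z$. A member of a cluster of size $m$ lies closer to $\theta_{m'}$ than to $\theta_m$ with probability at most $\exp(-|\theta_m-\theta_{m'}|^2/8)$. Sizes in different blocks have $d_{mm'}>4$, so
$$P\{\hat\omega(Z_{ij})\ne\omega_i\}\le Cn^{-1/2-c}.$$

Put $\bar\epsilon_{ij}=E(\epsilon_{ij}\mid\mathcal D)$, which is bounded by (A4). Write $\psi_i(\beta)=\psi_i^\circ+\zeta_i+\varrho_i$, where
$$\psi_i^\circ=\frac1{M_i}\sum_jh(x_{ij},U_{ij},\omega_i)(\epsilon_{ij}-\bar\epsilon_{ij}),\qquad\zeta_i=\frac1{M_i}\sum_jh(x_{ij},U_{ij},\hat\omega(Z_{ij}))\bar\epsilon_{ij}.$$
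The misclassification bound gives $E|\sum_i\varrho_i|=o(\sqrt n)$. Given the other clusters, $U_{ij}$ is a function of $Z_{ij}$, so $\zeta_i$ is conditionally centered by (1). Lemma 1 and (6) yield
$$E\Big|\sum_i\zeta_i\Big|^2\le Cn\,(E|\bar\epsilon_1|^4)^{1/2}.\tag{8}$$
Given $\mathcal D$, the $\psi_i^\circ$ are independent and centered, with bounded fourth moments. Hence $Q_n(\beta)=O_P(n^{-1/2})$ uniformly.

The fourth-moment bound also gives
$$\hat\Omega=n^{-1}\sum_iE\{\psi_i(\beta)\psi_i(\beta)^T\mid\mathcal D\}+o_P(1).$$
By (A4), Lemma 2 and the linear independence of the components of $h$, the eigenvalues of $\hat\Omega$ stay in a compact subset of $(0,\infty)$ with probability tending to one. The first $s$ rows of $\hat F$ form a uniformly positive definite matrix with probability tending to one. Taylor expansion gives
$$\hat\beta-\beta=(\hat F^T\hat\Omega^{-1}\hat F)^{-1}\hat F^T\hat\Omega^{-1}Q_n(\beta)+O_P(n^{-1}),$$
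which proves part 1.

On $\mathcal P_n(\eta_n)$, the total variation and fourth-moment bounds imply $E|\bar\epsilon_1|^4\to0$ and $E\|\mathrm{Cov}(Y\mid M,x,Z)-\Sigma\|\to0$. Thus (8) is $o(n)$. Let $H$ be the matrix with rows $h(x_j,U_j,\omega)^T$. Lemma 2 gives
$$\hat F\to F=E(M^{-1}H^T\dot\mu),\qquad\hat\Omega\to\Omega=E(M^{-2}H^T\Sigma H).$$
Lyapunov's theorem, applied conditionally on $\mathcal D$, gives $\sqrt nQ_n(\beta)\to N(0,\Omega)$. Since $\mathcal I_h=F^T\Omega^{-1}F$, part 2 follows. Part 3 holds because bounded functions that are Lipschitz in $u$ are dense in $\mathcal H$. ∎

### A.3 Proof of Theorem 2

The upper bound follows from Theorem 1 by a diagonal argument. For the lower bound, fix $\eta,\varepsilon,R>0$ and put $b=\mathcal I^{-1}a/(a^T\mathcal I^{-1}a)$, so that $a^Tb=1$ and $b^T\mathcal Ib=1/(a^T\mathcal I^{-1}a)$.

We shall hide the ICS in rare members whose covariates lie between two means. After averaging over the unknown $\Theta$, these perturbations act like a least favorable direction for (3).

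**Step 1: prior and posterior.** Give the rows of $\Theta$ independent $N(0,G/p)$ laws. Then $\Theta$ is admissible with probability tending to one. Given $\mathcal D$,
$$\Theta=S\Pi+W\Pi^{1/2},\qquad\Pi=G(pI+NG)^{-1},\tag{9}$$
with $W$ standard Gaussian. Put $B=p\Pi\succeq0$. By (A3), in probability,
$$L_n:=(n/p)^{1/2}B\to L:=\Gamma(I+\delta D\Gamma)^{-1},\qquad\Lambda_n:=G-B=BNG/p\to\Lambda:=LD\Gamma.$$
It suffices to work along a subsequence on which $(I+G-\Lambda)^{-1}$ converges. Call the limit $\Psi$. Then $\Psi\succeq0$ and $(I+B)^{-1}\to\Psi$ in probability.

In the limit law put $T_j=LU_j$. Direct calculation shows that $T_j\sim N(\Lambda e_m,\Lambda)$ given $M=m$.

**Step 2: localized densities.** For $w\in\mathbb R^K$, put $\tilde w=(I+G)w$ and
$$\rho_{m,w}(v)=\det(I+G)^{1/2}\exp\Big\{\tfrac12(w-e_m)^T(I+G)(w-e_m)-\tfrac12|v-\tilde w+e_m|^2\Big\}.\tag{10}$$
Completing the square gives
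$$\rho_{m,w}(v)\,e^{v_m-G_{mm}/2}=\varphi_I(v-\tilde w)/\varphi_{I+G}(\tilde w).$$
Define
$$\gamma_{m,w}=e^{(|\theta_m|^2-G_{mm})/2}\,\varphi_{I+G}(\tilde w)/\varphi_{I+\Theta^T\Theta}(\tilde w).$$
The preceding identity shows that
$$\nu_w(dz)=\gamma_{m,w}\,\rho_{m,w}(\Theta^Tz)\,N(\theta_m,I)(dz)\tag{11}$$
is a probability measure *that does not depend on $m$*. For admissible $\Theta$, $\gamma_{m,w}=1+O(n^{-1/3}\log^2n)$.

We next compute posterior means. Let $V_{il}=\Theta^TZ_{il}$ and suppose that $M_i=m$. By (9) and (5), given $\mathcal D$ the vector $(V_{il})_l$ is Gaussian, with means
$$L_nU_{il}+Be_m+O(n^{-1/3}\log n)$$
and covariance $I\otimes B+O(n^{-1/3}\log n)$. Lemma 2 with $f=e^{|u|}$ gives $\max_i|U_i|=O_P(\log n)$.

The mean of a product of the functions (10) is a constant times a Gaussian density with covariance at least $I$, evaluated at a point of length $O_P(\log n)$. Dropping the two error terms therefore changes its logarithm by $O_P(n^{-1/3}\log^3n)$. Once they are dropped, the mean factorizes. Each factor equals
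$$\det\{(I+G)(I+B)^{-1}\}^{1/2}\exp\Big\{\tfrac12(w-e_m)^T\Lambda_n(w-e_m)+(w-e_m)^Ty_n-\tfrac12y_n^T(I+B)^{-1}y_n\Big\},$$
where $w=w_l$ and $y_n=L_nU_{il}-\Lambda_nw$. Passing to the limits in Step 1, we obtain, uniformly in $i$,
$$E\Big\{\prod_l\rho_{m,w_l}(V_{il})\,\Big|\,\mathcal D\Big\}=\prod_l\bar\rho_{m,w_l}(LU_{il})+o_P(1)\,e^{C|U_i|}.\tag{12}$$
Here, with $\ell_w(y)=\exp(w^Ty-w^T\Lambda w/2)$,
$$\bar\rho_{m,w}(y)=\det(I+\Lambda\Psi)^{1/2}\,e^{-(y-\Lambda w)^T\Psi(y-\Lambda w)/2}\,\ell_w(y)/\ell_{e_m}(y)\le Ce^{C|y|}.$$

The measure $\bar\nu_w=\bar\rho_{m,w}\,N(\Lambda e_m,\Lambda)$ is again a probability measure that does not depend on $m$. The $\bar\nu_w$ form an exponential family equivalent to $N(0,\Lambda)$, with natural parameter $(I+\Psi\Lambda)w$. Since $I+\Psi\Lambda$ is invertible, the family is complete when $w$ ranges over any nonempty open set. The same holds for products of these measures.

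**Step 3: a dense set of perturbations.** An *atom* is a tuple $\alpha=(m,j,\kappa,w_1,\dots,w_m)$, where $j\le m$, $\kappa$ is a bounded function of $x$, and
$$\sum_l(w_l-e_m)^TA(w_l-e_m)<1.\tag{13}$$
Let $k^\alpha\in\mathbb R^M$ vanish unless $M=m$. In that case its only nonzero entry is
$$k_j^\alpha=(m/\pi_m)\,\kappa(x)\prod_l\rho_{m,w_l}(\Theta^TZ_l).$$
Define $k^{\alpha,\Theta}=k^\alpha\prod_l\gamma_{m,w_l}$. Define $\bar k^\alpha$ by using $\bar\rho_{m,w_l}(T_l)$ in place of $\rho_{m,w_l}(\Theta^TZ_l)$. By (10) and (13), for large $n$,
$$\sup|k^\alpha|\le n^{1/2-c}.\tag{14}$$

Call two atoms *matched* if $w_j=w'_{j'}$ and, for all bounded $f$,
$$E\{\kappa f(x_j)\mid M=m\}=E\{\kappa'f(x_{j'})\mid M=m'\}.$$
By (11), for every bounded scalar $h$,
$$E\Big\{M^{-1}\sum_lh(x_l,Z_l)k_l^{\alpha,\Theta}\Big\}=E\Big\{\kappa(x)\int h(x_j,z)\,\nu_{w_j}(dz)\,\Big|\,M=m\Big\}.$$
This value is the same for matched atoms. Adding a multiple of $k^{\alpha,\Theta}-k^{\alpha',\Theta}$ to the conditional mean of $Y$ therefore preserves (1) exactly.

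Consider square-integrable $\mathbb R^M$-valued functions of $(M,x,T)$, with inner product $E(M^{-1}g^Tk)$. Let $\mathcal H_T\subset\mathcal H$ be the closed subspace of vectors $(g_0(x_j,T_j,\omega))_j$.

*Claim: the closed span of the matched differences $\bar k^\alpha-\bar k^{\alpha'}$ contains $\mathcal H_T^\perp$.*

Let $g$ be orthogonal to all these differences. We must show that $g\in\mathcal H_T$. Put
$$g_{m,j}(x_j,y_j)=E\Big\{\int g_j(m,x,y)\prod_{l\ne j}\bar\nu_{e_m}(dy_l)\,\Big|\,x_j,\ M=m\Big\}.$$
Take an atom with all $w_l$ near $e_m$. Match it with the atom that has the same $m,j,w_j$, has $\kappa'=E(\kappa\mid x_j,M=m)$, and has $w_l'=e_m$ for $l\ne j$. Orthogonality gives
$$E\Big[\kappa(x)\int\{g_j(m,x,y)-g_{m,j}(x_j,y_j)\}\prod_l\bar\nu_{w_l}(dy_l)\,\Big|\,M=m\Big]=0.$$
Since $\kappa$ is arbitrary, completeness gives $g_j=g_{m,j}(x_j,T_j)$ almost surely on $\{M=m\}$.

Now suppose that $d_{mm'}<4$, which includes the case $m=m'$. Take $w_j=w'_{j'}=w$ near $(e_m+e_{m'})/2$, and set the other points equal to $e_m$ and $e_{m'}$ respectively. At the midpoint, the left side of (13) equals $d_{mm'}/4<1$ for both atoms. This is where the threshold enters.

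Let $f_1$ and $f_2$ be the densities of $x_j$ given $M=m$ and of $x_{j'}$ given $M=m'$, relative to a common measure. By (A1) we may take both to be positive. For any bounded $f$, the choices
$$\kappa=\{f\min(f_1,f_2)/f_1\}(x_j),\qquad\kappa'=\{f\min(f_1,f_2)/f_2\}(x_{j'})$$
give matched atoms. Orthogonality and completeness yield $g_{m,j}=g_{m',j'}$ almost everywhere. These functions therefore agree throughout each block, which proves the claim.

Let $g^*$ maximize (3) over $\mathcal H_T$. The first-order condition says that $k^*=M^{-1}\Sigma g^*-\dot\mu b$ lies in $\mathcal H_T^\perp$. Moreover,
$$E\{(\dot\mu b+k^*)^T\Sigma^{-1}(\dot\mu b+k^*)\}=E(M^{-2}g^{*T}\Sigma g^*)\le b^T\mathcal Ib.$$
By the claim, some finite linear combination $\bar k$ of matched differences satisfies
$$E\{(\dot\mu b+\bar k)^T\Sigma^{-1}(\dot\mu b+\bar k)\}\le b^T\mathcal Ib+\varepsilon.\tag{15}$$
Let $k$ and $k^\Theta$ be the same combination of the $k^\alpha$ and of the $k^{\alpha,\Theta}$.

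**Step 4: the alternatives.** Let $\epsilon^0$ be the residual vector at $\beta_0$, and let $E_0$ denote expectation under $P_0$ given $(M,x)$. Truncate $\epsilon^0$ at a large fixed level and recenter it to obtain $\tilde\epsilon$. Put $\xi=\{E_0(\tilde\epsilon\epsilon^{0T})\}^{-1}\tilde\epsilon$. By (A4), the level can be chosen so that $\xi$ is bounded and
$$E_0\xi=0,\qquad E_0(\epsilon^0\xi^T)=I,\qquad E_0(\xi\xi^T)\preceq(1+\varepsilon)\Sigma^{-1}.$$
Multiplying $P_0$ by $1+\Delta^T\xi$ then shifts the mean of $Y$ by exactly $\Delta$.

For $|t|\le R$, put $\beta_t=\beta_0+tb/\sqrt n$ and
$$\Delta_t=\big(\mu(x_j^T\beta_t)-\mu(x_j^T\beta_0)\big)_j+tk/\sqrt n.$$
By (14), $\sup|\Delta_t|\le Cn^{-c}$.

Suppose that $\Theta$ is admissible. With $k^\Theta$ in place of $k$, the resulting law satisfies (1) with parameter $\beta_t$ and belongs to $\mathcal P_n(\eta)$ for large $n$. By (11), $E|k^\alpha|\le C$, so (14) gives $E|k^\alpha|^2\le Cn^{1/2}$. The Kullback–Leibler divergence between the two versions of the whole sample is therefore at most
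$$CE|k^\Theta-k|^2\le Cn^{-2/3}(\log n)^4\,n^{1/2}\to0.$$
Let $\mathbb Q_t$ be the law of the sample built from $k$ and averaged over the prior. Uniformly in $|t|\le R$, it is within $o(1)$ in total variation of a mixture of laws in $\mathcal P_n(\eta)$ with parameter $\beta_t$.

**Step 5: averaging over $\Theta$.** The law of $(\Theta,\mathcal D)$ does not depend on $t$. Put $\bar\Delta_i=E(\Delta_{t,i}\mid\mathcal D)$ and $r_i=\Delta_{t,i}-\bar\Delta_i$. Let $\bar{\mathbb Q}_t$ have the same law of $\mathcal D$, with conditional response density $\prod_i(1+\bar\Delta_i^T\xi_i)$ relative to the product of the kernels $P_0$.

Let $r_i^\dagger$ be $r_i$ computed from an independent posterior draw of $\Theta$. Expanding the square of the likelihood ratio gives
$$1+\chi^2(\mathbb Q_t,\bar{\mathbb Q}_t\mid\mathcal D)=E\Big\{\prod_i(1+r_i^T\Upsilon_ir_i^\dagger)\,\Big|\,\mathcal D\Big\},\qquad\Upsilon_i=E_0\frac{\xi_i\xi_i^T}{1+\bar\Delta_i^T\xi_i}.\tag{16}$$
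The matrices $\Upsilon_i$ are bounded.

We use Theorem 1(i) of Chen, Dafnis and Paouris (2015). It states that if centered jointly Gaussian vectors $O_1,\dots,O_n$ have joint covariance at most $q_0$ times its block-diagonal part, then
$$E\prod_if_i(O_i)\le\prod_i\{Ef_i(O_i)^{q_0}\}^{1/q_0}$$
for all nonnegative measurable $f_i$.

By (9), the $i$th factor in (16) is a function of $O_i=(Z_iW,Z_iW^\dagger)$. These vectors have joint covariance $\mathbf Z\mathbf Z^T\otimes I$. On the event (5), the hypothesis holds with a constant $q_0\geq 1$.

The variable $y_i=r_i^T\Upsilon_ir_i^\dagger$ has conditional mean zero, and $|y_i|\le1/2$ for large $n$. Using $(1+y)^{q_0}\le1+q_0y+Cy^2$ on this range, we get
$$\log\{1+\chi^2(\mathbb Q_t,\bar{\mathbb Q}_t\mid\mathcal D)\}\le C\sum_i\{E(|r_i|^2\mid\mathcal D)\}^2.$$
By (12) and (14), with probability tending to one,
$$E(|r_i|^2\mid\mathcal D)\le Cn^{-1/2-c}e^{C|U_i|}\quad\text{for all }i.$$
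Lemma 2 shows that the sum is $O_P(n^{-2c})$. Hence $\sup_{|t|\le R}\|\mathbb Q_t-\bar{\mathbb Q}_t\|_{TV}\to0$.

**Step 6: conclusion.** Given $\mathcal D$, the family $\bar{\mathbb Q}_t$ is a smooth product model. Uniformly in $i$ and $|t|\le R$,
$$\sqrt n\,\partial_t\bar\Delta_i=\dot\mu_ib+E(k_i\mid\mathcal D)+o(1).$$
By (12), Lemma 2 and (15), its Fisher information is at most $(1+\varepsilon)(b^T\mathcal Ib+\varepsilon)+o_P(1)$, uniformly in $t$.

Given an estimator $\hat\vartheta$, clip $\sqrt n(\hat\vartheta-a^T\beta_0)$ to $[-R,R]$ and call the result $\hat t$. For $\tau\ge4R^2$,
$$(\hat t-t)^2\le\min\{\tau,\ n(\hat\vartheta-a^T\beta_t)^2\}.$$
The van Trees inequality (Gill and Levit, 1995) bounds Bayes squared error below by the reciprocal of the sum of the average Fisher information and the information of the prior. Apply it conditionally on $\mathcal D$ with the prior density $R^{-1}\cos^2\{\pi t/(2R)\}$, whose information is $\pi^2/R^2$. The loss is bounded, so Steps 4 and 5 transfer the bound to $\mathcal P_n(\eta)$:
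$$\liminf_n\mathcal R_n(\eta,\tau)\ge\{(1+\varepsilon)(b^T\mathcal Ib+\varepsilon)+\pi^2/R^2\}^{-1}.$$
Letting $\varepsilon\downarrow0$ and then $R\to\infty$ completes the proof. ∎

### A.4 Proofs of Theorem 3 and Remark 1

Given the sizes, the statistic in step 3 of Algorithm 1 has mean $|\theta_m-\theta_{m'}|^2$. With probability tending to one, its conditional variance is $O(p/n^2+\log n/n)$. This is $o(\log^2n)$ in part 1, and Chebyshev's inequality proves that part.

For part 2, let the responses follow $P_0$ and give $\Theta$ the prior of Step 1. Given the sizes, $S$ is sufficient for $\Theta$, and the rows of $SN^{-1/2}$ are independent $N(0,I+N^{1/2}GN^{1/2}/p)$. The divergence from the law with $\Theta=0$ is at most $Cn^2\|G\|^2/p\to0$. Hence $P(\hat z\le z)\to1$ also at $\Theta=0$.

Apply Steps 3 and 4 with $G=0$ and $\Theta=0$. Then $k$ is a fixed bounded function of $(M,x)$. The alternatives form a smooth parametric path in $\mathcal P_n^0(\eta)$ with information at most $(1+\varepsilon)(1/a^T\mathcal I_0^{-1}a+\varepsilon)$. By contiguity and the coverage assumption, for each fixed $t$,
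$$\liminf_nP_t\{\sqrt n|\hat\vartheta-a^T\beta_t|\le z\}\ge1-\alpha_0.$$
The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), with the loss $1\{|\cdot|>z\}$, bounds the worst-case noncoverage below by that of the centered normal law with variance equal to the inverse information. Letting $\varepsilon\downarrow0$ proves part 2. ∎

For Remark 1, (9) shows that the predictive law of a new $Z_j$ from a cluster of size $m$ is $N(S\Pi e_m,(1+\Pi_{mm})I)$. By (7), $\|S\Pi\|^2=O_P(n\log^2n/p)\to0$, and $p\Pi_{mm}^2\to0$. Every one of these laws therefore approaches $N(0,I)$ in total variation. ∎
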